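# Combinatorial Multivariant Bandits with Regret Logarithmic in the Outcome Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

In combinatorial bandits with multivariant and probabilistically triggered arms (CMAB-MT), each of $m$ arms has a $d$-dimensional outcome. The regret theorem of Liu et al. (2024) assumes two concentration events. For general categorical arms it gives $O(\sqrt{KmdT\log T})$ regret, where $K$ is the batch size. We show that under their MTPM+ smoothness condition no concentration assumption is needed, and $d$ can be replaced by $K'\log(dT)+\log(m|\Pi|)$. Here $\Pi$ is the action set and $K'$ is the number of arms that one action can trigger. The arms may be correlated, the reward nonlinear, and the oracle approximate. We prove a lower bound that matches up to a factor $\log T$. Under the weaker MTPM condition, we show that the minimax regret is $\Theta(\sqrt{KmdT})$. The two conditions therefore differ exponentially in their dependence on $d$.

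## 1 Introduction

In a stochastic combinatorial multi-armed bandit (CMAB), an agent repeatedly plays an action that involves several base arms and observes their outcomes (Gai et al., 2012; Kveton et al., 2015). Chen et al. (2016) allowed the set of observed arms to be random. Wang and Chen (2017) showed that rarely triggered arms do no harm when their effect on the reward is proportional to their triggering probability.

Liu et al. (2024) extended this theory to vector outcomes, such as the next state of a Markov decision process. They introduced two smoothness conditions, MTPM and the stronger MTPM+, which measure the error in each arm through a weight vector. Their main theorem bounds the regret of the algorithm CUCB-MT by
$$O\Big(\sqrt{m(\bar F+\bar G)T}+m(\bar I+\bar J)\log(KT)\Big).$$
The constants come from two events that must be verified for each problem. The first concerns one fixed weight vector per arm. The second, which supplies $\bar G$ and $\bar J$, concerns the weights at the optimistic parameter. These weights depend on the data and can overfit them.

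For general categorical arms with weights in $[0,\bar w]^d$, the constants given by Liu et al. yield
$$O\Big(\bar w\sqrt{KmdT\log T}\Big)\qquad\text{and}\qquad O\Big(\sum_i \frac{\bar w^2Kd\log T}{\Delta_i^{\min}}\Big)\tag{1}$$
under either condition. To our knowledge, these are still the best general bounds for CMAB-MT. Sharper results use further structure, such as independent arms or Bellman equations (Appendix A).

**Our Contributions.** We determine how the regret depends on $d$ under each condition.

Our main result, Theorem 1, shows that MTPM+ by itself controls overfitting. The condition forces the reward to be constant on a product of hyperplanes through every parameter. We use this to replace any optimistic parameter by a surrogate that has almost the same reward and is described by $O(K'\log(dT))$ bits. Both concentration assumptions disappear, and both bounds in (1) become logarithmic in $d$.

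Theorem 2 removes the factor $\sqrt{\log T}$ from (1) under MTPM alone. Theorem 3 gives lower bounds for both conditions. In the table, an entry $\lambda$ stands for regret of order $\bar w\sqrt{Km\lambda T}$ with categorical arms. Section 3.2 gives the parameter ranges of the lower bounds.

| Condition | Liu et al. (2024) | Our upper bound | Our lower bound |
|---|---|---|---|
| MTPM | $d\log T$ | $d$ | $d$ |
| MTPM+ | $d\log T$ | $\min\{d,\ [K'\log(dT)+\log(m\lvert\Pi\rvert)]\log T\}$ | $\min\{d,\ K'\log d+\log\lvert\Pi\rvert\}$ |

## 2 The CMAB-MT Model

**Notations.** We write $x_+=\max\{x,0\}$ and $x_-=(-x)_+$. For a distribution $Q$ and a function $f$, $Qf$ is the expectation of $f$ under $Q$. All hidden constants are universal.

### 2.1 Framework Setup

**Problem Instance.** An instance has $m$ arms, an action set $\Pi$, a family $\mathcal D$ of joint outcome distributions, a triggering rule and a nonnegative reward. The outcomes of arm $i$ lie in a compact convex set $\mathcal M_i\subseteq[0,1]^d$, and $\mathcal M=\prod_i\mathcal M_i$ is the parameter domain. The arms are *categorical* if their outcomes are one-hot vectors and each $\mathcal M_i$ is the probability simplex.

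**Learning Process.** The environment fixes a member of $\mathcal D$, with mean $\mu=(\mu_1,\dots,\mu_m)$. In round $t$ the agent plays $\pi_t$ and a fresh outcome $X_t$ is drawn. A random set $\tau_t$ of arms, depending on $\pi_t$ and $X_t$, is triggered, and their outcomes are observed. Outcomes within a round may be correlated. As in Liu et al. (2024), the outcome of arm $i$ has mean $\mu_i$ conditionally on being triggered.

Let $N_{t,i}$ count the observations of arm $i$ in the first $t$ rounds. We denote these observations by $X_i^1,X_i^2,\dots$, and the empirical distribution of the first $n$ by $\hat P_{i,n}$.

**Learning Objective.** For every $\nu\in\mathcal M$ the instance specifies a value $r(\pi;\nu)$ and numbers $q_i^{\nu,\pi}\in[0,1]$. When $\nu$ is the mean of a member of $\mathcal D$, these are the expected reward and the triggering probabilities.

Given regions $\mathcal C(\pi)\subseteq\mathcal M$, an $(\alpha,\beta)$ *joint oracle* returns an action $\tilde\pi$ and a point $\tilde\mu\in\mathcal C(\tilde\pi)$. With probability at least $\beta$ it *succeeds*, meaning that
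$$r(\tilde\pi;\tilde\mu)\ge\alpha\sup_{\pi,\ \nu\in\mathcal C(\pi)}r(\pi;\nu).$$
With $\pi^*$ an optimal action, the regret is
$$\mathrm{Reg}(T)=T\alpha\beta\, r(\pi^*;\mu)-\mathbb E\sum_{t\le T}r(\pi_t;\mu).$$
Our upper bounds use that $r(\pi;\mu)\ge0$, but not that it is an expectation.

### 2.2 Key Quantities and Conditions

Let $\mathcal T(\pi)=\{i: q_i^{\nu,\pi}>0\text{ for some }\nu\in\mathcal M\}$, and set
$$K=\sup_{\pi,\nu}\sum_i q_i^{\nu,\pi},\qquad K'=\max_\pi|\mathcal T(\pi)|.$$
Thus $K\le K'\le m$. The gap of an action is $\Delta_\pi=(\alpha r(\pi^*;\mu)-r(\pi;\mu))_+$. We let $\Delta_i^{\min}$ be the smallest positive gap of an action with $q_i^{\mu,\pi}>0$, or $\infty$ if there is none.

**Condition 1** (Liu et al., 2024). An instance satisfies *MTPM+* if there are weights $w_i^{\nu,\pi}\in[0,\bar w]^d$ such that, for all $\pi\in\Pi$ and $\nu,z\in\mathcal M$,
$$|r(\pi;\nu)-r(\pi;z)|\le\sum_i q_i^{z,\pi}\,\big|\langle \nu_i-z_i,\,w_i^{\nu,\pi}\rangle\big|.\tag{2}$$
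It satisfies *MTPM* if this holds with $\nu_i-z_i$ replaced by its entrywise absolute value.

Let $B>0$ be an upper bound on $\langle x-x',w_i^{\nu,\pi}\rangle$ over $x,x'\in\mathcal M_i$ and all weights. An *anchor set* $\mathcal A_i\subseteq\mathcal M_i$ contains a maximizer and a minimizer of $\langle\cdot,w\rangle$ on $\mathcal M_i$ for every weight $w$ of arm $i$. Let $A=\max_i|\mathcal A_i|$.

- For categorical arms we can take $B=\bar w$ and $A=d$.
- For $\mathcal M_i=[0,1]^d$ we can take $B=\sup\|w\|_1$ and $A=2$.

We will work with the affine functions
$$a_i^{\nu,\pi}(x)=\langle x-\nu_i,\,w_i^{\nu,\pi}\rangle/B .$$
Each vanishes at $\nu_i$ and has oscillation at most $1$ on $\mathcal M_i$. We do not assume that they are continuous in $\nu$.

**Remark 1** (The domain of the condition). Liu et al. state Condition 1 for means of members of $\mathcal D$ and apply it to arbitrary oracle outputs. In their applications every point of $\mathcal M$ is such a mean. We require the condition, and the bound $K$, on all of $\mathcal M$. Theorem 3(c) shows that having (2) only on a restricted set of means is not enough to improve the dependence on $d$.

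## 3 CUCB-MT with Empirical-Likelihood Regions

We keep the structure of CUCB-MT and change its confidence region. A candidate parameter must pass one scalar empirical-likelihood test for each arm, in the direction of its own weight. Let $L=\ln(mT(T+1))$. For an affine function $a$ on $\mathcal M_i$, let $\mathcal I(a)=\{\eta\in\mathbb R:1+\eta a\ge0\text{ on }\mathcal M_i\}$. Define
$$\mathcal C_t(\pi)=\Big\{\nu\in\mathcal M:\ \sum_{k\le N_{t-1,i}}\ln\big(1+\eta\, a_i^{\nu,\pi}(X_i^k)\big)\le L\ \text{ for all } i \text{ and } \eta\in\mathcal I(a_i^{\nu,\pi})\Big\}.\tag{3}$$
By Jensen's inequality this region contains the empirical mean, with any value for unobserved arms. It is therefore never empty.

**Algorithm 1.** For $t=1,\dots,T$:

1. Form the regions (3).
2. Call the joint oracle to obtain $(\pi_t,\tilde\mu_t)$.
3. Play $\pi_t$ and record the outcomes of the triggered arms.

**Remark 2** (The joint oracle). For categorical arms, the oracle may optimize over the product of the balls $\{\nu_i:N_{t-1,i}\,\mathrm{KL}(\hat\mu_i\|\nu_i)\le L\}$, where $\hat\mu_i$ is the empirical mean. By (5) below, this product lies inside (3). By Lemma 4 and (2), every reward value attained on (3) is attained on the product. So the agent need not know the weights, and the radius does not depend on $d$.

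### 3.1 Regret Analysis and Discussion

**Theorem 1.** *Suppose that the instance satisfies MTPM+, that $\Pi$ and the anchor sets are finite, and that $T\ge2$. Let*
$$\Lambda=\ln|\Pi|+K'\ln\big(A(T+1)\big)+L .$$
*With any $(\alpha,\beta)$ joint oracle, Algorithm 1 satisfies the gap-dependent bound*
$$\mathrm{Reg}(T)\le O\bigg(\sum_{i\in[m]}\frac{KB^2\Lambda}{\Delta_i^{\min}}\ln\Big(e+\frac{KB}{\Delta_i^{\min}}\Big)+mB\bigg)$$
*and the gap-independent bound*
$$\mathrm{Reg}(T)\le O\Big(B\sqrt{Km\Lambda T\ln T}\Big).$$

The following lemma takes the place of the second concentration event.

**Lemma 1.** *In the setting of Theorem 1, the following holds with probability at least $1-1/T$. For all $t\le T$, $\pi\in\Pi$, $\tilde\mu\in\mathcal C_t(\pi)$ and $\delta\ge1/T$,*
$$|r(\pi;\tilde\mu)-r(\pi;\mu)|\le 2BK\delta+B\sum_i q_i^{\mu,\pi}\min\Big\{1,\frac{33\Lambda}{N_{t-1,i}\,\delta}\Big\}.\tag{4}$$

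**Remark 3** (Idea of the proof). Inequality (2) can be applied to $\tilde\mu$ and $\mu$ in two ways. One involves the weights at $\tilde\mu$, which may overfit. The other involves the triggering probabilities at $\tilde\mu$, which may be large for arms that the agent never observes.

We instead pass through two intermediate points. A surrogate $\nu$ moves each $\mu_i$ a short distance towards one anchor. There are few surrogates, so their weights cannot overfit. We then find a point $z$ that lies on all the hyperplanes through $\tilde\mu$ and close to all the hyperplanes through $\nu$. This gives
$$r(\pi;\tilde\mu)=r(\pi;z)\approx r(\pi;\nu)\approx r(\pi;\mu),$$
and the last comparison uses the true triggering probabilities.

**Remark 4** (Problem-specific constants). The proof applies to any nonempty subregions of (3) that contain $\mu$ at $\pi^*$ in all rounds with probability $1-O(1/T)$. We may therefore intersect (3) with a region of Liu et al. The resulting algorithm satisfies Theorem 1, and it keeps their guarantee whenever their two events hold.

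For small $d$, or under MTPM alone, a radius in the style of MOSS (Audibert and Bubeck, 2009) gives the optimal rate.

**Theorem 2.** *For categorical arms under MTPM, with any action set and any $(\alpha,\beta)$ joint oracle, CUCB-MT with the regions of Appendix C has $\mathrm{Reg}(T)\le O(\bar w\sqrt{KmdT})$.*

### 3.2 Lower Bounds

In this subsection the arms are categorical, $\bar w=\alpha=\beta=1$, and the agent may observe its rewards.

**Theorem 3.** *Let $d,K,K',m$ be positive integers with $d\ge2$, $m\ge64K$ and $2K\le K'\le m/2$. Put $\lambda_0=\min\{d,K'\ln d\}$. In each case below, suppose that $KT\ge m\lambda$. Then there is an instance with batch sizes at most $K$ and $K'$ on which every algorithm has regret $\Omega(\sqrt{Km\lambda T})$ for some member of $\mathcal D$.*

*(a) For any $N\ge m$, take $\lambda=\min\{d,\ln(eN/m)\}$. The instance satisfies MTPM+ and has $|\Pi|\le N$.*

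*(b) If $272T\le e^{\lambda_0/200}$, take $\lambda=\lambda_0$. The instance satisfies MTPM+ and has $|\Pi|\le272T$.*

*(c) If $272T\le e^{\lambda_0/200}$, take $\lambda=d$. The instance satisfies MTPM and has $|\Pi|\le272T$. For suitable weights it also satisfies (2) for all pairs of means of members of $\mathcal D$.*

**Corollary 1.** *Let $d,K,K',m$ be as in Theorem 3, let $N\ge272m^2T$, and put $\lambda=\min\{d,\ K'\ln d+\ln N\}$. If $KT\ge m\lambda$, the minimax regret over MTPM+ instances with at most $N$ actions is*
$$\Omega\big(\sqrt{Km\lambda T}\big)\qquad\text{and}\qquad O\big(\sqrt{Km\lambda T}\,\ln T\big).$$

*Proof.* Theorems 1 and 2 give the upper bound. Since $N/m\ge\sqrt N$, part (a) gives the lower bound with $\min\{d,\ln N\}$ in place of $\lambda$. Part (b) gives it with $\lambda_0$ when its hypothesis holds. Otherwise $\ln(N/m)>\lambda_0/200$, so part (a) gives it with $\lambda_0$. Finally, $\lambda\le\lambda_0+\min\{d,\ln N\}$. ∎

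With no limit on $|\Pi|$, Theorem 2 and part (a) give the minimax rate $\Theta(\sqrt{KmdT})$ for $KT\ge md$. Part (c) shows that under MTPM this rate can persist with only $O(T)$ actions.

## 4 Application to Episodic Reinforcement Learning

We illustrate Theorem 1 with a nonlinear criterion. Consider an episodic MDP with $S$ states and $H$ steps, in which only $m$ of the kernels $p(\cdot\mid s,a,h)$ are unknown. These kernels are the arms, so $d=S$, $K\le H$ and $K'\le m$. The final state determines a known payoff $G\in[0,1]$.

Fix a function $\ell$ with $\ell(0)=0$ whose difference quotients lie in $[\gamma,1]$, where $\gamma>0$. For a Markov policy $\pi$, let $r(\pi;\nu)$ be the unique root $\theta\in[0,1]$ of
$$\mathbb E^{\nu,\pi}\ell(G-\theta)=0.$$
This family includes the mean and the expectiles of $G$.

**Lemma 2.** *This problem satisfies MTPM+ with $B=1/\gamma$.*

**Corollary 2.** *There is an algorithm whose regret against the best Markov policy is $O(\gamma^{-1}m\sqrt{HT}\ln(SHT))$.*

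**Discussion.** The general bound (1) gives $O(\gamma^{-1}\sqrt{HmST\log T})$ here. Each weight depends on all the unknown kernels, including the one it multiplies. A smaller $\bar G$ would require a covering argument tailored to these weights, whereas Theorem 1 needs no information about them beyond $B$.

When every kernel is unknown, $m\ge S$ and there is no gain. We do not improve the specialized tabular bounds of Zhang et al. (2024) and Zamir et al. (2026).

## 5 Applications Beyond Episodic RL

Suppose that each action is a set or ordered list of at most $k$ categorical arms and can trigger only its own members, as in cascading feedback. Then $K\le K'\le k$ and $|\Pi|\le(m+1)^k$, so Theorem 1 gives the following.

**Corollary 3.** *For every such instance that satisfies MTPM+, Algorithm 1 has regret $O(\bar wk\sqrt{mT}\ln(mdT))$.*

Up to logarithms, this improves (1) by a factor $\sqrt{d/k}$, for any correlation among the arms. It does not apply to the goods-distribution problem of Liu et al., for which they establish only MTPM.

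## 6 Conclusion and Future Directions

Under MTPM the regret of CMAB-MT grows as $\sqrt d$. Under MTPM+ the dimension can be replaced by $K'\log d+\log|\Pi|$, up to logarithms of $T$, and no concentration event has to be assumed. It remains to close the factor $\log T$ in Corollary 1, and to decide whether the term $K'\log d$ is needed when $T$ is much larger than $|\Pi|$.

## References

- A. Agarwal, R. Ghuge, V. Nagarajan, Z. Zhuo (2024). Semi-bandit learning for monotone stochastic optimization. arXiv:2312.15427.
- A. Agarwal, S. Kakade, L. Yang (2020). Model-based reinforcement learning with a generative model is minimax optimal. COLT.
- J.-Y. Audibert, S. Bubeck (2009). Minimax policies for adversarial and stochastic bandits. COLT.
- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire (2002). The nonstochastic multiarmed bandit problem. SIAM J. Comput.
- O. Cappé, A. Garivier, O.-A. Maillard, R. Munos, G. Stoltz (2013). Kullback–Leibler upper confidence bounds for optimal sequential allocation. Ann. Statist.
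- H. Chen, Y. He, C. Zhang (2023). On interpolating experts and multi-armed bandits. arXiv:2307.07264.
- W. Chen, Y. Wang, Y. Yuan, Q. Wang (2016). Combinatorial multi-armed bandit and its extension to probabilistically triggered arms. JMLR.
- T. Cover, E. Ordentlich (1996). Universal portfolios with side information. IEEE Trans. Inf. Theory.
- C. Dann, Y. Mansour, M. Mohri, A. Sekhari, K. Sridharan (2020). Reinforcement learning with feedback graphs. arXiv:2005.03789.
- E. Dekel (1986). An axiomatic characterization of preferences under uncertainty: weakening the independence axiom. J. Econ. Theory.
- S. Filippi, O. Cappé, A. Garivier (2010). Optimism in reinforcement learning and Kullback–Leibler divergence. Allerton.
- Y. Gai, B. Krishnamachari, R. Jain (2012). Combinatorial network optimization with unknown variables. IEEE/ACM Trans. Netw.
- T. Harada, Y. Kawase, H. Sumita (2026). Beyond monotonicity: stochastic online optimization under semi-bandit feedback. arXiv:2611.02739.
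- J. Honda, A. Takemura (2010). An asymptotically optimal bandit algorithm for bounded support models. COLT.
- T. Hu, R. Ghuge (2026). Near-optimal regret bounds for monotone stochastic optimization under semi-bandit feedback. arXiv:2610.17320.
- B. Kveton, Z. Wen, A. Ashkan, C. Szepesvári (2015). Tight regret bounds for stochastic combinatorial semi-bandits. AISTATS.
- N. Littlestone, M. Warmuth (1986). Relating data compression and learnability. Manuscript.
- X. Liu, S. Wang, J. Zuo, H. Zhong, X. Wang, Z. Wang, S. Li, M. Hajiesmaili, J. C. S. Lui, W. Chen (2024). Combinatorial multivariant multi-armed bandits with applications to episodic reinforcement learning and beyond. ICML; arXiv:2406.01386.
- A. Owen (1988). Empirical likelihood ratio confidence intervals for a single functional. Biometrika.
- Q. Wang, W. Chen (2017). Improving regret bounds for combinatorial semi-bandits with probabilistically triggered arms and its applications. NeurIPS.
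- A. Wyner (1975). The common information of two dependent random variables. IEEE Trans. Inf. Theory.
- Z. Ye, R. Wang, X. Liu, S. Li (2025). Near-optimal regret for efficient stochastic combinatorial semi-bandits. arXiv:2508.06247.
- G. Zamir, V. Boone, M. Zurek, Y. Chen (2026). Closing the log gap: minimax-optimal regret for episodic RL. arXiv:2610.40165.
- Z. Zhang, Y. Chen, J. Lee, S. Du (2024). Settling the sample complexity of online reinforcement learning. COLT.
- Z. Zhuo, V. Nagarajan (2026). Near-optimal regret for semi-bandit learning of monotone stochastic problems. arXiv:2610.24446.

# Appendix

## A Extended Related Works

**Combinatorial bandits.** Ye et al. (2025) use MOSS-type radii to remove $\log T$ for scalar arms, and Theorem 2 is a vector version of that idea. The role of the support size has been studied in stochastic optimization with semi-bandit feedback, with monotonicity (Agarwal et al., 2024; Hu and Ghuge, 2026; Zhuo and Nagarajan, 2026) and without it (Harada et al., 2026). To our knowledge, that line of work requires the objective to be an expectation over independent variables. Theorem 1 does not.

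The term $\log|\Pi|$ in Theorem 3(a) parallels the lower bound of Chen et al. (2023) for groups of arms. Copying arms to gain the factor $K$ is the device of Kveton et al. (2015).

**Episodic reinforcement learning.** Zhang et al. (2024) attain the minimax rate up to logarithms for every $T$, and Zamir et al. (2026) remove the logarithms from the leading term. Dann et al. (2020) replace the number of state-action pairs by a parameter of a feedback graph, with a lower-order term linear in the support size. These analyses rely on Bellman equations.

**Tools.** The test (3) is empirical likelihood (Owen, 1988), used for bandits by Honda and Takemura (2010) and Cappé et al. (2013). Filippi et al. (2010) use KL balls in RL. Lemma 3 is the universal-portfolio bound of Cover and Ordentlich (1996), Lemma 4 is the Honda–Takemura duality, and Lemma 6 is a soft-covering argument (Wyner, 1975).

Surrogates with short descriptions are in the spirit of sample compression (Littlestone and Warmuth, 1986) and of the absorbing MDPs of Agarwal et al. (2020). Functionals whose level sets are hyperplanes appear in Dekel (1986). The new ingredients here are Lemma 5, its use in Lemma 1, and the instance of Theorem 3(b).

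## B Analysis under MTPM+

We use the Donsker–Varadhan inequality
$$Pf\le\ln Qe^f+\mathrm{KL}(P\|Q).\tag{5}$$
We also use that, for a fixed affine $a$ and $\eta\in\mathcal I(a)$, the process
$$t\mapsto\prod_{k\le N_{t,i}}\big(1+\eta a(X_i^k)\big)e^{-\eta a(\mu_i)}\tag{6}$$
is a nonnegative supermartingale starting at $1$. Indeed, given the past and given that arm $i$ is triggered, the new factor has mean $(1+\eta a(\mu_i))e^{-\eta a(\mu_i)}\le1$.

### B.1 Properties of the confidence region

**Lemma 3** (Optimism). *With probability at least $1-1/T$, we have $\mu\in\mathcal C_t(\pi^*)$ for all $t\le T$.*

*Proof.* Fix $i$ and let $a=a_i^{\mu,\pi^*}$, so that $a(\mu_i)=0$. If $a$ does not take both signs on $\mathcal M_i$, then $a(X_i^k)=0$ almost surely and the test is passed.

Otherwise $\mathcal I(a)=[\eta_0,\eta_1]$ is bounded. Write $\eta=(1-\theta)\eta_0+\theta\eta_1$. The product $W_n(\theta)=\prod_{k\le n}(1+\eta a(X_i^k))$ is a nonnegative combination of the terms $\theta^j(1-\theta)^{n-j}$. Each such term is at most $\binom nj^{-1}$, which is $n+1$ times its integral over $[0,1]$. Hence $\sup_\theta W_n\le(n+1)\int_0^1W_n$.

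By (6) and Ville's inequality, the integral ever exceeds $mT$ with probability at most $1/(mT)$. A union bound over $i$ finishes the proof. ∎

**Lemma 4** (Duality). *Let $\tilde\mu\in\mathcal C_t(\pi)$, $b=a_i^{\tilde\mu,\pi}$ and $n=N_{t-1,i}\ge1$. There is a finitely supported distribution $Q$ on $\mathcal M_i$ with $Qb=0$ and $\mathrm{KL}(\hat P_{i,n}\|Q)\le L/n$.*

*Proof.* The function $F(\eta)=\hat P_{i,n}\ln(1+\eta b)$ is at most $L/n$ on $\mathcal I(b)$. If $b$ does not take both signs, then $\mathcal I(b)$ contains a half-line. The bound on $F$ then forces $b(X_i^k)=0$ for all $k\le n$, and $Q=\hat P_{i,n}$ works.

Otherwise let $\eta$ maximize $F$ on the compact interval $\mathcal I(b)$. Since $F(\eta)\ge F(0)=0$, the function $1+\eta b$ is positive at every sample. The measure $Q_0=\hat P_{i,n}/(1+\eta b)$ has $Q_0b=F'(\eta)$ and total mass $1-\eta F'(\eta)$.

If $F'(\eta)=0$, take $Q=Q_0$. If not, $\eta$ is an endpoint of $\mathcal I(b)$ and $\eta F'(\eta)>0$. In that case place the missing mass at an extreme point where $b=-1/\eta$. In both cases $Qb=0$ and $\mathrm{KL}(\hat P_{i,n}\|Q)=F(\eta)$. ∎

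### B.2 Two hyperplanes

The next lemma is deterministic. It compares $\hat P$ with $\mu$ only through $a$, so $b$ may depend on the data in any way.

**Lemma 5.** *Let $\mathcal K$ be convex, let $\mu,x\in\mathcal K$ and $s\in(0,1]$, and put $\nu=(1-s)\mu+sx$. Let $a,b$ be affine functions on $\mathcal K$ such that $|a|\le1$, $a(\nu)=0$, $b(\nu)\le0$, and $x$ maximizes $b$. Let $\hat P,Q$ be finitely supported distributions on $\mathcal K$ with $Qb=0$ and $\mathrm{KL}(\hat P\|Q)\le\kappa$. Suppose that*
$$\hat P\ln(1+\eta a)\le\eta a(\mu)+\kappa\qquad\text{for }\eta=\pm s/8.\tag{7}$$
*Then some $z\in\mathcal K$ has $b(z)=0$ and $|a(z)|\le33\kappa/s$.*

*Proof.* **Step 1: Either the hyperplanes meet or they are nested.** The set $Z=\{b=0\}$ is convex and contains the mean of $Q$. If $a$ vanishes somewhere on $Z$, we are done. Otherwise we may assume that $a>0$ on $Z$, because the hypotheses are unchanged when $a$ is replaced by $-a$.

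Then $\nu\notin Z$, so $b(\nu)<0$. If $b(v)\ge0$, then $(1-\theta)\nu+\theta v\in Z$ for some $\theta\in(0,1]$, and $a$ equals $\theta a(v)$ at that point. Therefore
$$b(v)\ge0\ \Longrightarrow\ a(v)>0.\tag{8}$$
Let $z$ be the mean of $Q$, and put $y=a(z)$ and $h=a(x)$. Both are positive by (8). From $(1-s)a(\mu)+sh=0$ we get $a(\mu)\le-sh$.

**Step 2: Nesting bounds the second moment.** Obtain $Q'$ from $Q$ by moving all the mass on $\{a\ge0\}$ to $x$. Since $x$ maximizes $b$, we have $Q'b\ge Qb=0$. Applying (8) to the mean of $Q'$ gives $Q(a\ge0)\,h-Qa_->0$. Hence $Qa_-\le h$, and
$$Qa^2\le Q|a|=y+2Qa_-\le y+2h.$$
Now apply (5) to $f=a^2$, using $e^u\le1+2u$ on $[0,1]$:
$$\hat Pa^2\le 2y+4h+\kappa.\tag{9}$$

**Step 3: Bound $y$.** Let $\eta=s/8$. By (5) and (7) respectively,
$$\hat P\ln(1-\eta a)\le-\eta y+\kappa,\qquad \hat P\ln(1+\eta a)\le-\eta sh+\kappa .$$
Add these two inequalities. Using $\ln(1-\eta^2a^2)\ge-2\eta^2a^2$ and (9), we obtain
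$$\eta y+\eta sh\le4\eta^2y+8\eta^2h+(2+2\eta^2)\kappa .$$
Here $8\eta^2h=\eta sh$ and $4\eta^2y\le\eta y/2$. Thus $\eta y/2\le\frac{65}{32}\kappa$, which gives $y\le33\kappa/s$. ∎

### B.3 Proof of Lemma 1

**Step 1: The surrogates.** A *description* for $\pi$ assigns to each $i\in\mathcal T(\pi)$ an anchor $x_i\in\mathcal A_i$ and a step $s_i\in\{0,1/T,\dots,1\}$. Its surrogate $\nu$ has $\nu_i=(1-s_i)\mu_i+s_ix_i$ for $i\in\mathcal T(\pi)$, and $\nu_i=\mu_i$ otherwise. Each action has at most $(A(T+1))^{K'}$ descriptions, and this collection does not depend on the data.

Let $\mathcal E$ be the event that
$$\sum_{k\le n}\ln\big(1+\eta a_i^{\nu,\pi}(X_i^k)\big)\le n\eta\,a_i^{\nu,\pi}(\mu_i)+\Lambda$$
for every action, every description, every $i\in\mathcal T(\pi)$, both values $\eta=\pm s_i/8$, and every $n\le N_{T,i}$. By (6), Ville's inequality and a union bound, $\Pr(\mathcal E^c)\le2me^{-L}\le1/T$.

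Assume $\mathcal E$ from now on, and fix $t,\pi,\tilde\mu,\delta$ as in the lemma.

**Step 2: Choose a surrogate for $\tilde\mu$.** For $i\in\mathcal T(\pi)$, let $b_i=\pm a_i^{\tilde\mu,\pi}$, with the sign chosen so that $b_i(\mu_i)\le0$. Let $x_i$ be an anchor that maximizes $b_i$. Since $b_i(x_i)\ge b_i(\tilde\mu_i)=0$, there is $s_i^\circ\in[0,1]$ such that $b_i$ vanishes at $(1-s_i^\circ)\mu_i+s_i^\circ x_i$.

Put $\rho_i=33\Lambda/(N_{t-1,i}\delta)$, and let $\bar\rho_i$ be $\rho_i$ rounded up to a multiple of $1/T$. Both are infinite for an unobserved arm.

- *Case 1: $\bar\rho_i>s_i^\circ$.* Let $s_i$ be $s_i^\circ$ rounded down to a multiple of $1/T$.
- *Case 2: $\bar\rho_i\le s_i^\circ$.* Let $s_i=\bar\rho_i$.

In both cases $s_i\le\min\{1,\rho_i\}+\delta$. These choices fix a surrogate $\nu$, and hence the functions $a_i=a_i^{\nu,\pi}$.

**Step 3: Find the intermediate point.** We claim that each $i\in\mathcal T(\pi)$ has a point $z_i\in\mathcal M_i$ with $b_i(z_i)=0$ and $|a_i(z_i)|\le\delta$.

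In Case 1 take $z_i=(1-s_i^\circ)\mu_i+s_i^\circ x_i$. Then $|a_i(z_i)|=|a_i(z_i)-a_i(\nu_i)|\le s_i^\circ-s_i\le\delta$.

In Case 2 we have $N_{t-1,i}\ge1$ and $b_i(\nu_i)\le0$. Apply Lemma 5 with $\kappa=\Lambda/N_{t-1,i}$. Lemma 4 supplies $Q$, and $\mathcal E$ supplies (7). The resulting point has $|a_i(z_i)|\le33\kappa/\rho_i=\delta$.

For $i\notin\mathcal T(\pi)$ set $z_i=\tilde\mu_i$. Then $z\in\mathcal M$.

**Step 4: Apply the smoothness condition three times.** Inequality (2), with the weights at $\tilde\mu$, $\nu$ and $\nu$ respectively, gives
$$\begin{aligned}
|r(\pi;\tilde\mu)-r(\pi;z)|&=0,\\
|r(\pi;\nu)-r(\pi;z)|&\le B\sum_{i\in\mathcal T(\pi)}q_i^{z,\pi}|a_i(z_i)|\le BK\delta,\\
|r(\pi;\nu)-r(\pi;\mu)|&\le B\sum_{i\in\mathcal T(\pi)}q_i^{\mu,\pi}s_i\le BK\delta+B\sum_{i\in\mathcal T(\pi)}q_i^{\mu,\pi}\min\{1,\rho_i\}.
\end{aligned}$$
The triangle inequality now gives (4). ∎

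### B.4 Proof of Theorem 1

**Step 1: Regret decomposition.** Let $\xi_t$ indicate that the oracle succeeds in round $t$. Since rewards are nonnegative,
$$\mathrm{Reg}(T)\le\mathbb E\sum_t\xi_t\Delta_{\pi_t}.\tag{10}$$
By (2), each $r(\pi;\cdot)$ has oscillation at most $BK$. The regions are nonempty, so $\xi_t\Delta_{\pi_t}\le2BK$ always. The failure events of Lemmas 1 and 3 therefore contribute at most $4BK$.

Outside these events, $\xi_t=1$ implies $\Delta_{\pi_t}\le|r(\pi_t;\tilde\mu_t)-r(\pi_t;\mu)|$. For $0<\delta\le1$ define
$$\varphi_\delta(n)=\min\Big\{1,\frac{33\Lambda}{n\delta}\Big\}\,\mathbb 1\{n<33\Lambda/\delta^2\}.$$
In (4), the arms with $N_{t-1,i}\ge33\Lambda/\delta^2$ contribute at most $BK\delta$ in total. So for all $\delta\in[1/T,1]$,
$$\xi_t\Delta_{\pi_t}\le3BK\delta+B\sum_iq_i^{\mu,\pi_t}\varphi_\delta(N_{t-1,i}).\tag{11}$$

**Step 2: Sum over rounds.** Given the past and $\pi_t$, the counter of arm $i$ increases with probability $q_i^{\mu,\pi_t}$. Hence, for each fixed $\delta\in(0,1]$,
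$$\mathbb E\sum_tq_i^{\mu,\pi_t}\varphi_\delta(N_{t-1,i})\le\sum_{n\ge0}\varphi_\delta(n)\le1+\frac{33\Lambda}{\delta}\ln\frac e\delta .\tag{12}$$

**Step 3: The gap-dependent bound.** Rounds with $\Delta_{\pi_t}<6BK/T$ contribute at most $6BK$. In any other successful round, take $\delta=\Delta_{\pi_t}/(6BK)$ in (11).

Put $\delta_i=\Delta_i^{\min}/(6BK)$. Every arm with $q_i^{\mu,\pi_t}>0$ has $\delta_i\le\delta\le1/3$, and $\varphi_\delta$ is nonincreasing in $\delta$. Thus
$$\Delta_{\pi_t}\le2B\sum_{i:\,\delta_i\le1}q_i^{\mu,\pi_t}\varphi_{\delta_i}(N_{t-1,i}).$$
Summing with (12) and using $K\le m$ proves the first bound.

**Step 4: The gap-independent bound.** Let $\delta=\sqrt{m\Lambda\ln T/(KT)}$, which is at least $1/T$. If $\delta>1$, the trivial bound $2BKT$ suffices. Otherwise (11) and (12) give
$$\mathrm{Reg}(T)\le O\Big(BK\delta T+\frac{Bm\Lambda\ln T}{\delta}\Big)=O\Big(B\sqrt{Km\Lambda T\ln T}\Big).\qquad∎$$

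## C Analysis under MTPM: Proof of Theorem 2

MTPM implies $|r(\pi;\nu)-r(\pi;\mu)|\le\bar w\sum_iq_i^{\mu,\pi}\|\nu_i-\mu_i\|_1$. Let $n_0=KT/(md)$ and
$$\phi(n)=\sqrt{2\big(d+(\ln(n_0/n))_+\big)/n}.$$
In this proof $n$ ranges over powers of two. For an observed arm, take the largest $n\le N_{t-1,i}$, and let $\hat\mu_{i,n}$ be the mean of its first $n$ observations. Its region is the $\ell_1$ ball of radius $\phi(n)$ around $\hat\mu_{i,n}$, within the simplex. An unobserved arm is unconstrained.

Each successful round costs $O(\bar wK)$, which settles the case $n_0<1$. Assume $n_0\ge1$ and put $\varepsilon=n_0^{-1/2}$.

The successive observations of one categorical arm are i.i.d., and we extend them by fresh draws. Let $Z_{i,n}=\|\hat\mu_{i,n}-\mu_i\|_1$. Hoeffding's inequality and a union bound over sign vectors give $\Pr(Z_{i,n}\ge y)\le e^{d-ny^2/2}$. Consequently
$$\mathbb E(Z_{i,n}-y)_+\le\frac{e^{d-ny^2/2}}{ny}.\tag{13}$$

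**Step 1: Underestimation.** The region of arm $i$ always contains a point within distance $\zeta_i=\sum_n(Z_{i,n}-\phi(n))_+$ of $\mu_i$. By (13),
$$\mathbb E\zeta_i\le\sum_n\frac{\min\{1,n/n_0\}}{\sqrt n}=O(\varepsilon).$$
In a successful round,
$$\Delta_{\pi_t}\le\bar w\sum_iq_i^{\mu,\pi^*}\zeta_i+\bar w\sum_iq_i^{\mu,\pi_t}\|\tilde\mu_{t,i}-\mu_i\|_1 .$$
The first term contributes $O(\bar wKT\varepsilon)$ to (10).

**Step 2: Overestimation.** We have $\|\tilde\mu_{t,i}-\mu_i\|_1\le\phi(n)+Z_{i,n}$, and each value of $n$ is in use for at most $n$ triggers of the arm. So the second term contributes at most $\bar w$ times
$$2m+KT\varepsilon+\sum_{i,n}n\,\mathbb E\big(\phi(n)+Z_{i,n}-\varepsilon\big)_+ .$$
Let $n_1=16dn_0$ and fix an arm.

- For $n\ge n_1$ we have $\phi(n)\le\varepsilon/2$. By (13) the summand is at most $(2/\varepsilon)e^{-n/n_1}$, and these terms sum to $O(1/\varepsilon)$.
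- For $n<n_1$, (13) gives $\mathbb EZ_{i,n}\le2\phi(n)$. These terms sum to at most $3\sum_{n<n_1}n\phi(n)=O(\sqrt{dn_1})=O(d/\varepsilon)$.

The regret is therefore $O(\bar w(KT\varepsilon+md/\varepsilon))=O(\bar w\sqrt{KmdT})$. ∎

## D Proof of Theorem 3

### D.1 A table of distributions that is hard to detect

Let $D=\lfloor d/2\rfloor$, and label $2D$ of the outcomes by pairs $(c,\sigma)\in[D]\times\{\pm1\}$. For $u\in\{\pm1\}^D$ and $0<\epsilon\le1/2$, let
$$P_u(c,\sigma)=\frac{1+\epsilon\sigma u_c}{2D}.$$
Let $v_u\in\{0,1\}^d$ be the indicator of the outcomes $(c,u_c)$. Then
$$2\langle P_{u'},v_u\rangle-1=\epsilon\langle u,u'\rangle/D.\tag{14}$$

Given a table $(u_{p,\iota})_{p\in[W],\iota\in[J]}$ of sign vectors, call $u$ *neutral* if its inner product with every entry is at most $D/2$. Let $\bar P_p$ be the average of $P_u^{\otimes n}$ over row $p$. Let $\bar P_0$ be its average over the neutral vectors.

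**Lemma 6.** *Suppose that $J\ge4096$, $JW\le e^{D/32}$ and $\ln J\le n$. Set $\epsilon^2=\ln J/(4n)$. There is a table in which any two entries have inner product at most $D/2$ and*
$$\frac1W\sum_p\mathrm{TV}(\bar P_p,\bar P_0)\le\frac14 .$$

*Proof.* The hypotheses imply $D\ge64$. Draw the entries independently and uniformly. By Hoeffding's inequality, the separation fails with probability at most $(JW)^2e^{-D/8}\le e^{-4}$.

Let $\bar P$ be the average of $P_u^{\otimes n}$ over all $u$. Jensen's inequality gives $\bar P(x)\ge(2D)^{-n}(1-\epsilon^2)^{n/2}$ for every sequence $x$ of labelled outcomes. Hence
$$\mathbb E\,\chi^2(\bar P_p\|\bar P)\le\frac1J\,\mathbb E_u\sum_x\frac{P_u^{\otimes n}(x)^2}{\bar P(x)}\le\frac{(1+\epsilon^2)^n}{J(1-\epsilon^2)^{n/2}}\le\frac{e^{2n\epsilon^2}}{J}=J^{-1/2}.$$
So $\mathbb E\,\mathrm{TV}(\bar P_p,\bar P)\le\frac12J^{-1/4}\le1/16$. By Markov's inequality, the average over $p$ is at most $1/8$ with probability at least $1/2$.

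Fix a table with both properties. A uniform vector fails to be neutral with probability at most $JWe^{-D/8}\le e^{-6}$. Thus $\mathrm{TV}(\bar P,\bar P_0)\le e^{-6}$, and the claim follows. ∎

### D.2 The common construction

Form $M=\lfloor m/(2K)\rfloor\ge32$ groups of $K$ arms. The arms in a group always show the same outcome, and different groups are independent. Arms that are given no role below are constant and never triggered.

In each member of $\mathcal D$, one *planted* group has law $P_u$ for a table entry $u$. Every other group has law $P_u$ for some neutral $u$. Each action plays one group.

Take $n=\lceil16T/M\rceil$ and $J=\lfloor e^{\lambda/200}\rfloor$. Since $KT\ge m\lambda$, we have $\ln J\le n\le17T/M$. Whenever Lemma 6 applies, it follows that
$$K\epsilon T=\Omega\big(\sqrt{Km\lambda T}\big).$$
It therefore suffices to prove regret $\Omega(K\epsilon T)$.

We compare with a *null game*, in which the vectors of all groups are drawn independently and uniformly from the neutral ones. For a given algorithm, some group $j^*$ is played at most $T/M$ times in expectation in the null game. It is then played more than $n$ times with null probability at most $1/16$. We plant a uniformly random table entry in $j^*$ and draw the other groups as before.

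### D.3 Part (a)

If $\lambda\le2000$, use Bernoulli groups with one action each and additive rewards. The $\Omega(\sqrt{MT})$ lower bound for $M$-armed Bernoulli bandits with $T\ge M$ (Auer et al., 2002), multiplied by $K$, proves the claim.

Otherwise Lemma 6 applies with $W=1$. Action $(j,\iota)$ triggers group $j$ and pays the sum of $\langle X_i,v_{u_{1,\iota}}\rangle$ over its arms. There are $MJ\le N$ actions, and MTPM+ holds because the reward is linear.

The event that $j^*$ is played more than $n$ times depends on that group only through its first $n$ samples. After planting, its probability is therefore at most $1/16+1/4$. On its complement, at least $T-n\ge15T/32$ rounds are spent on neutral groups. By (14), each of them costs at least $K\epsilon/4$. ∎

### D.4 Part (b)

**Step 1: The instance.** Let $W=16n$ and $\Pi=[M]\times[W]$, so that $|\Pi|\le272T$. The hypothesis gives $J\ge272T\ge4096$ and $MWJ\le e^{\lambda_0/100}\le e^{D/32}$. Thus Lemma 6 applies.

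Set aside $k=K'-K\ge K'/2$ further arms as *key arms*. A word in $[d]^k$ agrees in more than $k/2$ positions with at most $2^kd^{k/2}$ words. Since $d\ge16$, greedy selection gives at least $d^{k/4}\ge MWJ$ words, any two of which agree in at most $k/2$ positions. Assign distinct such words $\omega(j,p,\iota)$ to the triples.

When $u_{p,\iota}$ is planted in group $j$, the key arms deterministically show $\omega(j,p,\iota)$. Action $(j,p)$ tosses a fair coin.

- On tails, it triggers nothing.
- On heads, it triggers group $j$. If the key arms show a word $\omega(j,p,\cdot)$, it also triggers a uniformly random set of $K$ key arms.

The reward is $K\epsilon/48$ if key arms are triggered, and $0$ otherwise. One action thus has mean reward $K\epsilon/96$, and all others have mean reward $0$. Since the keys are deterministic, triggering is independent of the outcomes.

**Step 2: The functions $r$ and $q$ on $\mathcal M$.** Let $\chi(y)=(3y-2)_+$, and let $\bar\nu_j$ be the average of $\nu_i$ over group $j$. With $l$ ranging over the key arms, define
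$$\psi_\omega(\nu)=\Big(\frac4k\sum_{l}\chi\big(\nu_l(\omega_l)\big)-3\Big)_+,\qquad g_{p,\iota}(x)=\Big(2\langle x,v_{u_{p,\iota}}\rangle-1-\frac\epsilon2\Big)_+ .$$
Both take values in $[0,1]$. If $\psi_\omega(\nu)>0$, then $\nu_l(\omega_l)>2/3$ in more than $3k/4$ positions. So for each $\nu$, at most one assigned word has $\psi_\omega(\nu)>0$. Set
$$r\big((j,p);\nu\big)=\frac K{48}\sum_\iota\psi_{\omega(j,p,\iota)}(\nu)\,g_{p,\iota}(\bar\nu_j).$$
Let $q_i^{\nu,(j,p)}=1/2$ on group $j$. On the key arms let
$$q_l^{\nu,(j,p)}=\frac K{2k}\,\mathbb 1\Big\{\max_\iota g_{p,\iota}(\bar\nu_j)>0\Big\},$$
and let $q$ vanish elsewhere. The batch sizes are at most $K$ and $K'$. By (14), these formulas agree with Step 1 on $\mathcal D$.

**Step 3: MTPM+ holds on $\mathcal M$.** Fix $\nu$ and a key arm $l$. If some outcome has $\nu_l$-mass at least $1/3$, let $U_l$ consist of that outcome alone. Otherwise choose $U_l$ with mass in $[1/3,2/3]$. Let the weight $w_l$ be the indicator of $U_l$. For every $z_l$ and every outcome $x$,
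$$\big|\chi(\nu_l(x))-\chi(z_l(x))\big|\le3\,|\langle\nu_l-z_l,w_l\rangle|.$$
This is immediate if $U_l=\{x\}$. Otherwise $x$ lies in a set $V\in\{U_l,U_l^c\}$ with $\nu_l(V)\le2/3$. Then $\chi(\nu_l(x))=0$ and $\chi(z_l(x))\le3(z_l(V)-\nu_l(V))_+$. It follows that
$$|\psi_\omega(\nu)-\psi_\omega(z)|\le\frac{12}k\sum_l|\langle\nu_l-z_l,w_l\rangle|.$$

Now fix the action $(j,p)$, and write $\psi_\iota$ and $g_\iota$ for its terms. On group $j$ use the weight $w=v_{u_{p,\iota}}$, where $\iota$ is the index with $\psi_\iota(\nu)>0$. If there is no such index, use $w=0$. We have
$$\frac{48}K\big(r(\nu)-r(z)\big)=\sum_\iota\psi_\iota(\nu)\big[g_\iota(\bar\nu_j)-g_\iota(\bar z_j)\big]+\sum_\iota\big[\psi_\iota(\nu)-\psi_\iota(z)\big]g_\iota(\bar z_j).$$

The first sum has absolute value at most $\frac2K\sum_{i\in\text{group }j}|\langle\nu_i-z_i,w\rangle|$. The second sum vanishes unless $\max_\iota g_\iota(\bar z_j)>0$. It has at most two nonzero terms, so its absolute value is at most $\frac{24}k\sum_l|\langle\nu_l-z_l,w_l\rangle|$. Multiplying by $K/48$ gives (2).

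**Step 4: The optimal action is missed.** Consider the *silent* version of the game, in which key arms are never triggered and all rewards are zero. The null game is taken to be silent. Let $E_p$ be the event that $j^*$ is played more than $n$ times, or that $(j^*,p)$ occurs among its first $n$ plays. In the null game,
$$\frac1W\sum_p\Pr(E_p)\le\frac1{16}+\frac nW=\frac18 .$$

The event $E_p$ depends on group $j^*$ only through its first $n$ samples. By Lemma 6, in the silent game with a uniformly random entry $u_{p,\iota}$ planted, $E_p$ has probability at most $3/8$.

The real game coincides with the silent game until $(j^*,p)$ is first played. So with probability at least $5/8$ the optimal action is never played. The regret is at least $\frac58\cdot K\epsilon T/96$. ∎

### D.5 Part (c)

Use the instance of part (b) with $J=\lfloor e^{d/200}\rfloor$, and let the key word depend only on $(j,p)$. There are enough words, and $JW\le e^{d/100}\le e^{D/32}$. Keep $q$, and set
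$$r\big((j,p);\nu\big)=\frac K{48}\max_\iota g_{p,\iota}(\bar\nu_j).$$
This agrees with the mean rewards on $\mathcal D$, and it satisfies MTPM with all weights equal to $\mathbf 1$. Step 4 of part (b) applies unchanged.

For the last assertion, let $\nu$ and $z$ be means of members of $\mathcal D$, under which group $j$ has laws $P_u$ and $P_{u'}$. Use the weight $v_u$ on that group. If the two rewards of $(j,p)$ differ, they differ by $K\epsilon/96$, and exactly one of $u,u'$ lies in row $p$. Then $\langle u,u'\rangle\le D/2$, so by (14) the right side of (2) is at least $K\epsilon/8$. ∎

## E Analysis for Episodic RL in Section 4

### E.1 Proof of Lemma 2

Let $\theta=r(\pi;\nu)$ and $F_\theta=\ell(G-\theta)-\ell(-\theta)\in[0,1]$. Let $V_h$ be the value function of $\pi$ under $\nu$ for the terminal payoff $F_\theta$. Let $h(i)$ be the step of kernel $i$. The lower bound on the slope of $\ell$, followed by telescoping along a trajectory drawn under $z$, gives
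$$\gamma\,|\theta-r(\pi;z)|\le\big|\mathbb E^{z,\pi}\ell(G-\theta)\big|=\big|\mathbb E^{z,\pi}F_\theta-\mathbb E^{\nu,\pi}F_\theta\big|=\Big|\sum_iq_i^{z,\pi}\langle z_i-\nu_i,V_{h(i)+1}\rangle\Big|.$$
So (2) holds with $w_i^{\nu,\pi}=V_{h(i)+1}/\gamma$. ∎

### E.2 Proof of Corollary 2

Let $\theta\in[0,1]$ be a multiple of $1/T$, and let $y\in[0,1]^m$ have entries that are multiples of $1/(HT)$. Run backward induction with terminal payoff $F_\theta$. Use $y_i$ as the $Q$-value at unknown kernel $i$, and exact backups elsewhere. Let $\Pi_0$ be the set of greedy policies obtained in this way. It does not depend on $\mu$, and $|\Pi_0|\le(HT+1)^{m+1}$.

Now let $\theta$ be the optimal value of $r(\cdot;\mu)$, rounded down. Let $y$ consist of the true optimal $Q$-values for $F_\theta$, also rounded down. By induction, every computed $Q$-value lies below the true one by at most $1/(HT)$. The greedy policy is therefore $1/T$-optimal for $F_\theta$.

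The best policy has $\mathbb E\,\ell(G-\theta)\ge0$, so the greedy policy has $\mathbb E\,\ell(G-\theta)\ge-1/T$. Its value $r$ is thus within $2/(\gamma T)$ of the optimum.

Run Algorithm 1 on $\Pi_0$ with an exact oracle. Theorem 1 applies with $B=1/\gamma$, $K\le H$ and $\Lambda=O(m\ln(SHT))$, which gives the stated bound. ∎
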